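\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[ruled,linesnumbered]{algorithm2e}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{example}{Example}
\newtheorem{remark}{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\eps}{\varepsilon}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cQ}{\mathcal{Q}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cI}{\mathcal{I}}

\title{The Exact Price of Client Drift\\ for Agent Participation in Federated Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Federated learning depends on agents who are free to leave and train alone. Yi, Niu and Wei showed that a stable set of participants exists when the server averages evenly spaced scalar means. In this paper, we study their participation game for arbitrary populations and general training rules, and show that from dimension two onward the training rule decides whether stability can be guaranteed. For the stage game, we prove that a rule sustains nonempty approximate equilibria of every accuracy, in all large replicas of every population, if and only if each agent's update has a potential that is constant on the agent's break-even surface. FedAvg with two or more local steps fails this test, as does FedProx, and we determine exactly by how much. On least-squares problems, a local-update rule with distortion $\chi$ guarantees a nonempty $\eps$-equilibrium above the threshold $\min\{1/2,(\chi-1)/(\chi+1)\}$ and not below it, where $\eps$ is a fraction of the cost of training alone. For FedAvg at the standard step size, the threshold is $0$ with one local step, $1/3$ with two, and the trivial value $1/2$ with three or more. We also bound the welfare of the equilibria. In the repeated game, we give a myopic strategy that reaches them in finite time.
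\end{abstract}

\section{Introduction}

Federated learning (FL) lets hospitals, firms or devices train a common model while keeping their data. Participation is usually voluntary. An agent gains from the samples of the others, but loses when the common model is pulled toward distributions unlike its own. Each arrival or departure moves the model, and thereby changes who else wants to take part. A federation can last only if this process has a resting point.

Many works treat the problem as a game. Donahue and Kleinberg \cite{DK1,DK2} study stable coalitions for mean estimation and linear regression, Blum et al.\ \cite{Blum} study equilibria of data contribution, and Hu et al.\ \cite{Hu} study network effects. Hasan \cite{Hasan} uses monetary transfers to obtain Nash-stable partitions, which general hedonic games need not have \cite{BJ}. Our starting point is the game of Yi, Niu and Wei \cite{YNW}, in which a participant's cost depends on the distance from its own data to the model of the current participants. For evenly spaced means on a line, they find all equilibria. Under a parity condition, they also show that the nonempty equilibria maximize welfare and that myopic play approaches one. They leave open what survives for general costs and general data.

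In practice the server does not average means. It runs a method such as FedAvg \cite{McMahan} or FedProx \cite{FedProx}, in which agents do local work to save communication. The resulting \emph{client drift} moves the trained model away from the minimizer of the total loss \cite{Scaffold,FedSplit}. Specifically, Charles and Kone\v{c}n\'y \cite{CK} show that on quadratics these methods minimize a distorted surrogate loss, trading accuracy for conditioning. Charles and Rush \cite{CR} ask when such a surrogate exists for other losses, and Wang \cite{Wang} gives sharp bounds on the fixed-point bias. These analyses keep the participants fixed. Among works that let them change, Cho et al.\ \cite{Cho} design an objective that appeals to many agents, and Han et al.\ \cite{Han} study agents who quit once the model is good enough. Dean et al.\ \cite{Dean} use total risk as a potential when both learners and users reduce it. Drift removes that premise, since the server and the agents now optimize different functions. To our knowledge, its effect on the existence of participation equilibria has not been determined.

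In this paper, we ask three questions: a) Which training rules admit a stable federation for every population, and how far from stable are the others? b) How much welfare does a stable federation retain? c) Can agents reach one by simple decentralized play? Our answers are as follows.
\begin{itemize}
\item \textbf{An Exact Threshold}: on least-squares problems in dimension $d\ge2$, the tolerance needed to guarantee a nonempty equilibrium is
\[
\eps^*=\min\Big\{\frac12,\ \frac{\chi-1}{\chi+1}\Big\},
\]
where $\chi$ is the distortion of the rule (Theorem~\ref{thm:exact}). For FedAvg with $E$ local steps at the standard step size, $\chi=E$. For FedProx the formula is exact over all smooth strongly convex losses. Below the threshold, even mixed equilibria can be confined to a bounded expected number of participants, however large the population grows.
\item \textbf{A Characterization of Stable Training Rules}: for general convex losses and nonlinear updates, $\eps^*=0$ if and only if each update has a potential that is constant on its owner's break-even surface (Theorem~\ref{thm:char}). In dimension one, the setting of \cite{YNW}, every rule has $\eps^*=0$.
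\item \textbf{Welfare and Learning Dynamics}: without drift, the agreement between equilibrium and optimal welfare found in \cite{YNW} holds asymptotically for arbitrary populations, and with drift we bound the loss (Theorem~\ref{thm:welfare}). A myopic strategy attains the threshold whenever it is nontrivial (Theorem~\ref{thm:myopic}).
\end{itemize}

The existence proofs combine known ideas: the surrogate of \cite{CK}, the ascent argument for mean shift \cite{Cheng,Huang}, and approximate potentials \cite{ChenR}. The main work is the matching lower bound. It turns a defect of a single agent's update along a single line into a finite population with no stable federation.

\section{Stage Game}

\subsection{Problem Formulation}

A model is a point $x\in\R^d$, and $|\cdot|$ is the Euclidean norm. A \emph{loss} is a convex function $\ell:\R^d\to[0,\infty)$ that vanishes at exactly one point $\mu$. It represents an agent's excess risk, and its sublevel sets are bounded. We fix a class $\cL$ of losses that is closed under rigid motions, including reflections. Two classes are of particular interest:
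\begin{itemize}
\item $\cQ$ consists of the least-squares losses $(x-\mu)^\top H(x-\mu)$ with $0\prec H\preceq I$. Such a loss is \emph{isotropic} if $H$ is a multiple of $I$.
\item $\cS\supset\cQ$ consists of the strongly convex losses with $2$-Lipschitz gradient.
\end{itemize}
Any other common smoothness bound reduces to this one by rescaling $x$.

\begin{definition}
A \emph{training rule} assigns to each $\ell\in\cL$ a continuous \emph{update} $g_\ell:\R^d\to\R^d$ with $g_\ell(\mu)=0$, subject to two conditions.
\begin{enumerate}
\item Strong monotonicity: $(g_\ell(x)-g_\ell(x'))\cdot(x-x')\ge\alpha_\ell|x-x'|^2$ for some $\alpha_\ell>0$.
\item Independence of coordinates: $g_{\ell\circ S^{-1}}(Sx)=O\,g_\ell(x)$ for every rigid motion $Sx=Ox+v$.
\end{enumerate}
A nonempty set $\Omega$ of agents, with losses $\ell_i$ and updates $g_i$, trains the model $x_\Omega$ that solves $\sum_{i\in\Omega}g_i(x)=0$.
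\end{definition}

A continuous strongly monotone map has exactly one zero, so $x_\Omega$ is well defined. The standard methods give the following rules on $\cS$.
\begin{itemize}
\item \emph{Exact training} has $g_\ell=\frac12\nabla\ell$. It describes every method that converges to the minimizer of the total loss, including drift-corrected ones \cite{Scaffold,FedSplit}.
\item \emph{FedAvg} with $E$ local steps has $g_\ell(x)=x-T^E(x)$, where $T(x)=x-\frac\eta2\nabla\ell(x)$ and $0<\eta\le1$. The standard step size, the inverse of the smoothness constant, corresponds to $\eta=1$.
\item \emph{FedProx} has $g_\ell(x)=x-\arg\min_y\{\ell(y)+|y-x|^2/\eta\}$, where $\eta>0$.
\end{itemize}
The last two updates are the identity minus a contraction, and so are strongly monotone.

We call a rule \emph{spectral} if $\cL\supseteq\cQ$ and, on $\cQ$,
\[
g_\ell(x)=q(H)H(x-\mu)
\]
for a function $q$ on $(0,1]$, applied to the eigenvalues of $H$, with $q_-:=\inf q>0$ and $q_+:=\sup q<\infty$. The matrix $q(H)$ is the distortion matrix of \cite{CK}. We call $\chi:=q_+/q_-$ the \emph{distortion} of the rule. Exact training has $\chi=1$, and
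\begin{equation}\label{eq:chi}
\begin{aligned}
\text{FedAvg:}&\quad q(h)=\eta\sum_{j=0}^{E-1}(1-\eta h)^j, &\qquad \chi&=\frac{\eta E}{1-(1-\eta)^E};\\
\text{FedProx:}&\quad q(h)=\frac{\eta}{1+\eta h}, &\qquad \chi&=1+\eta .
\end{aligned}
\end{equation}

A \emph{population} is a finite list $\ell_1,\dots,\ell_m\in\cL$. Each agent opts in or out, and we identify a strategy profile with its participant set $\Omega$. As in \cite{YNW}, an agent with $n$ samples has sampling error $a/n$ when alone and $a/(n|\Omega|)$ in the federation, where it also pays for the mismatch of the model. Taking $a/n$ as the unit of cost,
\begin{equation}\label{eq:cost}
c_i(\Omega)=\frac1{|\Omega|}+\ell_i(x_\Omega)\quad\text{if } i\in\Omega,\qquad c_i(\Omega)=1\quad\text{if } i\notin\Omega .
\end{equation}
The game of \cite{YNW} is the case $d=1$, $\ell_i(x)=|x-\mu_i|$ and $g_i(x)=x-\mu_i$, with evenly spaced $\mu_i$.

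We will use two facts about entry. Let $\alpha=\min_i\alpha_{\ell_i}$, and suppose agent $j$ joins $\Omega\ne\emptyset$ and moves the model from $x$ to $x'$. The differences $g_i(x')-g_i(x)$ sum to $-g_j(x')$ over $\Omega$ and to $-g_j(x)$ over $\Omega\cup\{j\}$. Taking inner products with $x'-x$ gives
\begin{equation}\label{eq:entry}
g_j(x')\cdot(x'-x)\le0,\qquad |x'-x|\le\frac{|g_j(x)|}{\alpha|\Omega|}.
\end{equation}

\subsection{Nash Equilibrium}

A profile is an \emph{$\eps$-equilibrium} if no agent lowers its cost by more than $\eps$ by switching. In a \emph{mixed} $\eps$-equilibrium, agents randomize independently, and each action used is within $\eps$ of a best response in expectation. Equilibria are pure unless we say otherwise.

The empty set is always an equilibrium, called type 1 in \cite{YNW}, so the question is whether any other exists. To separate the effect of the rule from the influence of individual agents, we use replicas in the manner of Debreu and Scarf \cite{DS}. The \emph{$N$-replica} of a population contains $N$ copies of each agent.

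\begin{definition}
The \emph{stability threshold} $\eps^*$ of a rule on $\cL$ is the infimum of those $\eps$ such that, for every population, the $N$-replica has a nonempty $\eps$-equilibrium for all large $N$.

A population \emph{collapses at level $\eps$} if there is $k_0$ such that every mixed $\eps$-equilibrium of every replica has at most $k_0$ participants in expectation. It \emph{collapses totally} if, in addition, the empty set is the only pure $\eps$-equilibrium for all $N>k_0$.
\end{definition}

A lone participant is indifferent to leaving, and anyone who joins it pays at least $1/2$. Hence
\begin{equation}\label{eq:half}
\eps^*\le1/2
\end{equation}
for every rule, and a rule with $\eps^*=1/2$ guarantees nothing beyond this trivial bound. The following example shows how local steps can cause a collapse.

\begin{example}\label{ex:square}
Place four agents at the corners of a square in the $(u,y)$-plane:
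\[
\ell_0=u^2+\tfrac{y^2}{16},\quad \ell_1=\tfrac{(u-3)^2}{16}+y^2,\quad \ell_2=(u-3)^2+\tfrac{(y-3)^2}{16},\quad \ell_3=\tfrac{u^2}{16}+(y-3)^2 .
\]
A quarter turn permutes them cyclically. Run FedAvg with $\eta=1$ and $E=20$, so that $q(H)H$ has eigenvalues $1$ and $w=1-(15/16)^{20}>2/3$. Suppose some $N$-replica has a nonempty $0.1$-equilibrium. Opposite corners cannot both take part, since one would have loss at least $9/4$. Up to symmetry, the participants are then $k\ge1$ copies of agent $0$ and $k'\ge0$ copies of agent $1$, and the model is $(3k'w/(k+k'w),0)$. If $k'<N$, another copy of agent $1$ could join and pay at most $\frac1{k+1}+\frac9{16}(\frac{k}{k+w})^2<0.9$. If $k'=N$, then $u>6/5$ and $\ell_0>1.44$. Both cases contradict equilibrium. Each corner attracts the next one and is then driven out by it.
\end{example}

We first give a sufficient condition for existence.

\begin{definition}
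Let $0\le\delta<1$. A \emph{$\delta$-potential} for $\ell$ is a continuous function $\psi:\R^d\to[0,\infty)$ such that $\nabla\psi=-g_\ell$ on $\{\psi>0\}$ and
\[
\{\ell<1-\delta\}\subseteq\{\psi>0\}\subseteq\{\ell<1+\delta\}.
\]
A rule is \emph{aligned} if every loss has a $0$-potential.
\end{definition}

Alignment says that, on the region $\{\ell<1\}$, the update is the gradient of a function that is constant on the break-even surface $\{\ell=1\}$.

\begin{lemma}\label{lem:ascent}
Suppose each agent $i$ has a $\delta$-potential $\psi_i$. Let $\Psi=\sum_i\psi_i$ and $\Omega(x)=\{i:\psi_i(x)>0\}$. Fix $x$ with $\Omega(x)\ne\emptyset$, and let $x'=x_{\Omega(x)}$.
\begin{enumerate}
\item If $x'\ne x$, then $\Psi(x')>\Psi(x)$.
\item If $x'=x$ and $\eps>\delta$, then the copies of the agents in $\Omega(x)$ form an $\eps$-equilibrium of the $N$-replica for all large $N$.
\end{enumerate}
In particular, $\Psi$ has a maximizer, and part (2) applies to it.
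\end{lemma}

\begin{proof}
(1) Put $e=x'-x$ and $f_i(t)=-g_i(x+te)\cdot e$, a strictly decreasing function of $t$. We claim that
\[
\psi_i(x')-\psi_i(x)\ge\int_0^1f_i(t)\,dt\qquad\text{for } i\in\Omega(x).
\]
Equality holds if $\psi_i$ is positive on the whole segment. Otherwise, let $t_i$ be the first time at which it vanishes. Then $\int_0^{t_i}f_i=-\psi_i(x)<0$, so $f_i$ is negative from $t_i$ onward, and the claim follows from $\psi_i(x')\ge0$. The sum of the $f_i$ over $\Omega(x)$ is strictly decreasing and vanishes at $t=1$, so its integral is positive. For the other agents, $\psi_i(x')\ge0=\psi_i(x)$.

(2) A participant pays less than $1+\delta+1/N$. An outsider $j$ has $\ell_j(x)\ge1-\delta$. By Eq.~\eqref{eq:entry} its entry moves the model by $O(1/N)$, so it would pay at least $1-\delta-o(1)$.

Finally, $\Psi$ is continuous, has bounded support, and is positive at each $\mu_i$. It therefore has a maximizer, at which $x'=x$ by part (1).
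\end{proof}

For non-existence, we describe what a large equilibrium looks like in the limit. From now on $0<\eps<1$.

\begin{definition}
Let $x$ be a model and $p\ne0$ a vector of weights $p_i\in[0,1]$ with $\sum_ip_ig_i(x)=0$. The pair $(x,p)$ is \emph{$\eps$-tolerable} if $p_i=0$ whenever $\ell_i(x)>1+\eps$. It is \emph{$\eps$-balanced} if, in addition, $p_i=1$ whenever $\ell_i(x)<1-\eps$.
\end{definition}

Both properties survive dividing $p$ by its largest entry. Since the inequalities are strict, both also pass to limits in which the weights remain nonzero.

\begin{lemma}\label{lem:replica}
A population with no $\eps$-balanced pair collapses at level $\eps$.
\end{lemma}

\begin{proof}
Suppose there are mixed $\eps$-equilibria of replicas with $k:=\sum_ik_i\to\infty$, where $k_i$ is the expected number of participating copies of agent $i$. Let $\bar x$ be the zero of $\sum_ik_ig_i$. By strong monotonicity, the zero of any nontrivial nonnegative combination of the $g_i$ has norm at most $\max_i|g_i(0)|/\alpha$. Along a subsequence, therefore, $\bar x\to x$ and $k_i/\max_jk_j\to p_i$, with $\max_ip_i=1$ and $\sum_ip_ig_i(x)=0$.

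Fix any player, and let $\Omega$ be the random participant set when this player opts in. Then $|\Omega|$ has mean in $[k,k+1]$ and variance at most $k$. The vector $Z=\sum_{j\in\Omega}g_j(\bar x)$ has mean $O(1)$ and variance $O(k)$, and $|x_\Omega-\bar x|\le|Z|/(\alpha|\Omega|)$. By Chebyshev's inequality, $1/|\Omega|\to0$ and $x_\Omega\to x$ in probability, uniformly over players. Both are bounded, so the expected cost of opting in tends to $\ell_i(x)$, uniformly over the copies of $i$.

If $\ell_i(x)>1+\eps$, then eventually $k_i=0$, so $p_i=0$. If $\ell_i(x)<1-\eps$, then eventually all copies of $i$ opt in with probability one, so $p_i=1$. Thus $(x,p)$ is $\eps$-balanced, a contradiction.
\end{proof}

Our populations will be rings, which are easier to design in straightened form. A \emph{site} is a finite list of agents, some of which are designated as \emph{guides}. The \emph{track} with spacing $\sigma>0$ consists of the translates of the site by $j\sigma e_1$, $j\in\mathbb Z$. Only finitely many of its agents have loss at most $2$ at a given model, so tolerable and balanced pairs make sense on a track.

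\begin{lemma}\label{lem:bend}
Let $d\ge2$ and $\tau>0$. Suppose a track has the following properties:
\begin{enumerate}
\item[(i)] it has no $\eps$-balanced pair;
\item[(ii)] at every $\eps$-tolerable pair, some guide has loss less than $\tau$.
\end{enumerate}
Then some finite population, made of rigid copies of the site, has both properties.
\end{lemma}

\begin{proof}
Let $S_J$ be the counterclockwise rotation of the $(e_1,e_2)$-plane by $2\pi/J$ about the point $\frac{J\sigma}{2\pi}e_2$, acting as the identity on the other coordinates. Let the ring $P_J$ consist of the images of the site under $S_J^j$, for $-J/2<j\le J/2$. For fixed $j$, the motion $S_J^j$ tends to translation by $j\sigma e_1$ as $J\to\infty$. Hence the losses and updates of the $j$th site of $P_J$ converge locally uniformly to those of the $j$th site of the track. Also,
\[
|S_J^j(0)|=\frac{J\sigma}{\pi}\sin\frac{\pi|j|}{J}\ge\frac{2\sigma|j|}{\pi}.
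\]

Suppose (i) or (ii) fails for infinitely many $J$, with witnesses $(x^J,p^J)$. After rescaling the weights and rotating the ring, we may assume that an agent of site $0$ has weight $1$. Choose $R_0$ so that the sets $\{\ell\le2\}$ of the site lie within distance $R_0$ of the origin. Then $|x^J|\le R_0$. If site $j$ carries positive weight, then $|S_J^j(0)|\le2R_0$, and so $|j|\le\pi R_0/\sigma$.

The weights are thus supported on a fixed finite index set, and a subsequence converges to an $\eps$-tolerable pair $(x,p)$ of the track. If the witnesses are balanced, so is $(x,p)$, contradicting (i). If all guides have loss at least $\tau$ at $x^J$, the same holds at $x$, contradicting (ii).
\end{proof}

It remains to find a force that keeps the model moving along a track. Suppose the model travels along a line $z(t)=z_0+te$. A participating agent pushes it forward with force $f(t)=-g_\ell(z(t))\cdot e$. In a balanced pair, the agent may have any weight while its loss is within $\eps$ of $1$. Its smallest possible push is therefore
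\begin{equation}\label{eq:omega}
\omega(t)=\begin{cases} f(t), & \ell(z(t))<1-\eps,\\ \min\{f(t),0\}, & |\ell(z(t))-1|\le\eps,\\ 0, & \ell(z(t))>1+\eps .\end{cases}
\end{equation}
We call $\cI_\eps=\int_\R\omega(t)\,dt$ the \emph{guaranteed work} of $\ell$ along the oriented line. It does not depend on the speed $|e|$, and lowering $\eps$ can only increase $\omega$.

The next lemma is the core of the paper. Copies of an agent with positive guaranteed work drive the model forward, while guides hold it near the line. The guides cause friction, because they may join late and leave late. In part (2) we make that friction negligible, which is what allows an exact threshold.

\begin{lemma}\label{lem:drive}
Let $d\ge2$, and suppose some $\ell\in\cL$ has $\cI_\eps>0$ along some oriented line.
\begin{enumerate}
\item If $\cL$ contains the isotropic losses of $\cQ$, then some population collapses totally at some positive level. It consists of rigid copies of $\ell$ and of one isotropic loss.
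\item If the rule is spectral, then some population collapses at level $\eps$, and totally if $\eps<1/2$. It consists of rigid copies of $\ell$ and of one loss in $\cQ$.
\end{enumerate}
\end{lemma}

\begin{proof}
We prove the two parts together. For part (1), first lower $\eps$ below $1/2$, and put $\chi_0=1$. For part (2), put $\chi_0=\chi$.

\paragraph{Step (I): the driver.}
Write $x=(u,y)\in\R\times\R^{d-1}$. After a rigid motion, the given line is the $u$-axis with direction $e_1$. We call $\ell$ the \emph{driver}. Let $\omega_\ell(u,y)$ be its smallest push \eqref{eq:omega} in direction $e_1$ at the point $(u,y)$. This function is bounded and lower semicontinuous, and it has bounded support. By Fatou's lemma, there are $w>0$ and $y_0\in(0,1]$ with
\begin{equation}\label{eq:driver}
\int\omega_\ell(u,y)\,du\ge w\qquad\text{for }|y|\le y_0 .
\end{equation}
Choose $R\ge1$ and $\Gamma>0$ such that $|x|\le R$ and $|g_\ell(x)|\le\Gamma$ whenever $\ell(x)\le2$.

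\paragraph{Step (II): the guide.}
Choose $\theta>0$ such that $2\theta^2<1-\eps$ and, if $\eps<1/2$, also $\chi_0\theta^2<1/2-\eps$. Put
\[
B=\frac{R+1}{\theta},\qquad C=\frac{3R\Gamma}{\theta y_0},\qquad \ell_0(u,y)=\frac{u^2}{A^2}+\frac{|y|^2}{B^2}.
\]
Here $A=B$ in part (1), and $A\ge B$ is chosen below in part (2). The update of the guide $\ell_0$ has the form
\[
g_0(u,y)=(b_1u,\ b_2y),
\]
where $b_1,b_2$ are positive functions that are even in $u$. Moreover, for some constants $b,\bar b>0$, we have $b_2\ge b$ everywhere and $b_1\le\bar b$ on $\{|\ell_0-1|\le\eps\}$. In part (1) this holds because independence of coordinates forces $g_0(x)=\beta(|x|)x$, with $\beta$ continuous on $(0,\infty)$ and $\beta\ge\alpha_{\ell_0}$. In part (2) it holds with $b_1=\bar b=q(A^{-2})A^{-2}$ and $b_2=b=q(B^{-2})B^{-2}$.

Let $\omega_0$ be the smallest push of the guide, and fix $|y|\le1$, so that $\ell_0(0,y)<1-\eps$. The push $-b_1u$ is odd in $u$, so it integrates to zero over $\{\ell_0<1-\eps\}$. The only other contribution comes from $[u_-,u_+]$, where $u_\pm>0$ solve $\ell_0(u_\pm,y)=1\pm\eps$. Hence
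\begin{equation}\label{eq:friction}
\int\omega_0(u,y)\,du\ge-\bar b\,\frac{u_+^2-u_-^2}{2}=-\bar bA^2\eps .
\end{equation}

We now arrange that
\begin{equation}\label{eq:small}
2C\,\eps A\,\bar b/b\le w/2 .
\end{equation}
In part (1) we lower $\eps$ further, which leaves all earlier constants valid. In part (2) we keep $\eps$. There $A\bar b/b\le\chi B^2/A$, so it suffices to take $A$ large.

Fix a rational $\nu\in[\frac{C}{bA},\frac{2C}{bA}]$ and put $\bar\omega=\omega_\ell+\nu\omega_0$. By Eqs.~\eqref{eq:driver}--\eqref{eq:small}, we have $\int\bar\omega(u,y)\,du\ge w/2$ for $|y|\le y_0$.

\paragraph{Step (III): the spacing.}
There is $\sigma\in(0,1]$ such that
\begin{equation}\label{eq:sum}
\sum_{j\in\mathbb Z}\bar\omega(u-j\sigma,y)>0\qquad\text{for all } u\in\R,\ |y|\le y_0 .
\end{equation}
Otherwise, the sum is nonpositive along some sequences $\sigma_r\to0$, $u_r\in\R$ and $y_r\to y$ with $|y|\le y_0$. Multiplied by $\sigma_r$, the sum equals $\int\bar\omega([t]_r,y_r)\,dt$, where $[t]_r$ is $t$ rounded down to the grid $u_r+\sigma_r\mathbb Z$. By lower semicontinuity and Fatou's lemma, the lower limit of these integrals is at least $w/2$, a contradiction.

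\paragraph{Step (IV): the track.}
Let a site consist of $n_1$ drivers and $\nu n_1$ guides, both numbers being positive integers. Consider the track with spacing $\sigma$, and let $((u,y),p)$ be $\eps$-tolerable.

If some driver has positive weight, then $|y|\le R$. If none has, the $y$-component of $\sum_ip_ig_i=0$ gives $y=0$. In both cases the nearest guide has loss at most $(1+R^2)/B^2<\theta^2$. This is property (ii) of Lemma~\ref{lem:bend} with $\tau=\theta^2$.

Suppose the pair is also balanced. A guide at a site with $|u-j\sigma|\le\theta A$ has loss at most $2\theta^2<1-\eps$, and so has weight $1$. Since $\theta A\ge\sigma$, there are at least $\theta A/\sigma$ such sites. At most $3R/\sigma$ sites contain a driver of positive weight. The $y$-components of all guide updates are positive multiples of $y$, and the drivers must cancel them. Hence
\[
\nu n_1\,\frac{\theta A}{\sigma}\,b\,|y|\le n_1\,\frac{3R}{\sigma}\,\Gamma,
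\]
which gives $|y|\le y_0$ because $\nu bA\ge C$. The $u$-component then gives
\[
0=-\sum_ip_i\,g_i(u,y)\cdot e_1\ge n_1\sum_{j\in\mathbb Z}\bar\omega(u-j\sigma,y),
\]
contradicting Eq.~\eqref{eq:sum}. This proves property (i). By Lemmas~\ref{lem:bend} and~\ref{lem:replica}, some finite population has property (ii) and collapses at level $\eps$, with some bound $k_0$.

\paragraph{Step (V): small federations.}
Let $\eps<1/2$ and $N>k_0$, and suppose $\Omega\neq\emptyset$ is an $\eps$-equilibrium of the $N$-replica of this population. The model $x=x_\Omega$ and the fractions of participating copies form an $\eps$-tolerable pair. So some guide $j$ has $\ell_j(x)<\theta^2$. Since $|\Omega|\le k_0<N$, one of its copies is outside $\Omega$.

Let $x'$ be the model after this copy joins, and put $z=x-\mu_j$ and $z'=x'-\mu_j$. Let $H$ be the matrix of $\ell_j$, and put $M=H$ in part (1) and $M=q(H)H$ in part (2). Then $g_j(x')$ is a positive multiple of $Mz'$, so Eq.~\eqref{eq:entry} gives $z'^\top Mz'\le z'^\top Mz$. By Cauchy--Schwarz, $z'^\top Mz'\le z^\top Mz$, and therefore $\ell_j(x')\le\chi_0\ell_j(x)$. The entrant pays at most $1/2+\chi_0\theta^2<1-\eps$, a contradiction.
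\end{proof}

We can now determine the threshold of every spectral rule.

\begin{theorem}\label{thm:exact}
Let $d\ge2$. Consider a spectral rule on $\cQ$ with distortion $\chi$, and put $\delta=\frac{\chi-1}{\chi+1}$. Then
\[
\eps^*=\min\{1/2,\ \delta\}.
\]
More precisely, the following hold for $\eps>0$.
\begin{enumerate}
\item If $\eps>\delta$, then for every population and all large $N$, the $N$-replica has an $\eps$-equilibrium with at least $N$ participants.
\item If $\eps<\min\{1/2,\delta\}$, then some population collapses totally at level $\eps$.
\item If $\eps<\frac{\chi-3}{\chi+5}$, then some population collapses at level $\eps$.
\end{enumerate}
\end{theorem}

\begin{proof}
The formula follows from parts (1) and (2) and Eq.~\eqref{eq:half}.

For part (1), the surrogate $\tilde\ell(x)=(x-\mu)^\top q(H)H(x-\mu)$ satisfies
\begin{equation}\label{eq:sandwich}
g_\ell=\tfrac12\nabla\tilde\ell,\qquad q_-\ell\le\tilde\ell\le q_+\ell .
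\end{equation}
Define
\begin{equation}\label{eq:psi}
r=q_+(1-\delta)=q_-(1+\delta),\qquad \psi=\tfrac12\,(r-\tilde\ell)_+ .
\end{equation}
If $\ell<1-\delta$ then $\tilde\ell<r$, and if $\tilde\ell<r$ then $\ell<1+\delta$. So $\psi$ is a $\delta$-potential, and Lemma~\ref{lem:ascent} applies.

For parts (2) and (3), by Lemma~\ref{lem:drive} it suffices to find a loss and a line with $\cI_\eps>0$. Take $\mu=0$ and a diagonal $H$ with first two entries $h_1,h_2$, and write $q_i=q(h_i)$. The ratio $q_1/q_2$ can be made arbitrarily close to $\chi$. Put $a_1=1-\eps$, let $a_2>0$, and consider the line
\[
z(t)=(1-t)\sqrt{a_1/h_1}\;e_1+t\sqrt{a_2/h_2}\;e_2 .
\]
Along it,
\[
\ell(z(t))=a_1(1-t)^2+a_2t^2,\qquad f(t)=q_1a_1(1-t)-q_2a_2t .
\]

\paragraph{Case (I): $\eps<\min\{1/2,\delta\}$.}
Take $a_2=1+\eps$. Since $a_2/a_1<\chi$, we can choose $h_1,h_2$ with $q_1a_1>q_2a_2$. Then $f(t)>q_2a_2(1-2t)$ for $t<1$. Moreover,
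\[
\ell(z(t))-(1-\eps)=2t(t-1+\eps),\qquad \ell(z(t))-(1+\eps)=2(t-1)(t+\eps).
\]
So $\omega$ vanishes outside $[-\eps,1]$. It also vanishes on $[-\eps,0]$, where $f>0$. On $(0,1-\eps)$ we have $\omega=f>q_2a_2(1-2t)$. On $[1-\eps,1]$ we have $t>1/2$, and hence $\omega=\min\{f,0\}\ge q_2a_2(1-2t)$. Therefore
\[
\cI_\eps>q_2a_2\int_0^1(1-2t)\,dt=0 .
\]

\paragraph{Case (II): $\eps<\frac{\chi-3}{\chi+5}$.}
This condition says $(1+\chi)a_1/4>1+\eps$. Take $a_2=a_1q_1/q_2$, with $q_1/q_2$ so close to $\chi$ that $\ell(z(1/2))=(a_1+a_2)/4>1+\eps$. The interval on which $\ell\le1+\eps$ contains $0$, so it lies in $\{t<1/2\}$. There $f(t)=q_1a_1(1-2t)>0$, so $\omega\ge0$ everywhere. For small $t>0$ we have $\ell<1-\eps$ and hence $\omega>0$. Thus $\cI_\eps>0$.
\end{proof}

Case (I) explains the formula. The driver must join by the time its true loss falls to $1-\eps$, and there its surrogate loss is $q_1(1-\eps)$. It must leave once its true loss passes $1+\eps$, and there its surrogate loss is $q_2(1+\eps)$. When the first value exceeds the second, every visit gives the model a net forward push. Part (3) shows that the cap of $1/2$ is due to small federations: the tolerance needed to guarantee a large one tends to $1$ as $\chi$ grows.

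\begin{corollary}\label{cor:algs}
Let $d\ge2$. For FedAvg on $\cQ$,
\[
\eps^*=\min\Big\{\frac12,\ \frac{\eta E-1+(1-\eta)^E}{\eta E+1-(1-\eta)^E}\Big\}.
\]
This is positive whenever $E\ge2$, and equals $\min\{\frac12,\frac{E-1}{E+1}\}$ at $\eta=1$. For FedProx, both on $\cQ$ and on $\cS$,
\[
\eps^*=\min\Big\{\frac12,\ \frac{\eta}{2+\eta}\Big\}.
\]
\end{corollary}

\begin{proof}
The statements on $\cQ$ follow from Eq.~\eqref{eq:chi}. Since $\cS\supset\cQ$, only the upper bound for FedProx on $\cS$ remains. Let $\tilde\ell(x)=\min_y\{\eta\ell(y)+|x-y|^2\}$. This is a Moreau envelope, so $g_\ell=\frac12\nabla\tilde\ell$, and clearly $\tilde\ell\le\eta\ell$. A nonnegative function with $2$-Lipschitz gradient satisfies $|\nabla\ell|^2\le4\ell$. Hence, for all $y$,
\[
\ell(x)\le\big(\sqrt{\ell(y)}+|x-y|\big)^2\le\frac{1+\eta}{\eta}\big(\eta\ell(y)+|x-y|^2\big).
\]
So Eq.~\eqref{eq:sandwich} holds with $q_-=\eta/(1+\eta)$ and $q_+=\eta$, and the proof of Theorem~\ref{thm:exact}(1) applies.
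\end{proof}

\begin{remark}
Local work speeds up training by improving conditioning \cite{CK}. Since $q_-\sum_iH_i\preceq\sum_iq(H_i)H_i\preceq q_+\sum_iH_i$, the condition number improves by a factor of at most $\chi$. By Theorem~\ref{thm:exact}, a spectral rule with any nontrivial guarantee $\eps^*<1/2$ has $\chi=(1+\eps^*)/(1-\eps^*)<3$. A threefold gain in conditioning from such a rule therefore forfeits every nontrivial guarantee of stability.
\end{remark}

We next turn to general losses and nonlinear updates.

\begin{theorem}\label{thm:char}
Let $d\ge2$, and let $\cL$ contain the isotropic losses of $\cQ$. For any training rule on $\cL$, the following are equivalent.
\begin{enumerate}
\item $\eps^*=0$.
\item For every $\ell\in\cL$, the line integral of $g_\ell$ along every chord of $\{\ell<1\}$ is zero.
\item The rule is aligned.
\end{enumerate}
If they fail, then some population collapses totally at a positive level.
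\end{theorem}

\begin{proof}
Lemma~\ref{lem:ascent} shows that (3) implies (1).

Suppose (2) fails. Orient the offending line so that $\int_{\{\ell<1\}}f(t)\,dt>0$. By convexity, $\ell$ equals $1$ at only two points of this line. The guaranteed work differs from this integral by at most $\int_{\{|\ell-1|\le\eps\}}|f|$, which tends to $0$ with $\eps$. So $\cI_\eps>0$ for small $\eps$, and Lemma~\ref{lem:drive}(1) gives a total collapse. This shows that (1) implies (2), and proves the last assertion.

That (2) implies (3) is essentially the known description of the kernel of the longitudinal ray transform \cite{Shar}. We include the argument. Let $K=\{\ell<1\}$ and $v=g_\ell\mathbf 1_K$, a bounded field with bounded support. If $e\perp\xi$, then $x\mapsto\xi\cdot x$ is constant on lines parallel to $e$. By (2) and Fubini's theorem, the Fourier transform satisfies $\hat v(\xi)\cdot e=0$. Hence $\xi_j\hat v_k=\xi_k\hat v_j$ for all $j,k$, which says that $v$ is curl-free as a distribution. Its mollifications are then gradients of uniformly Lipschitz functions. Passing to a limit, $v=-\nabla\psi$ for some Lipschitz $\psi$.

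The exterior of $\overline K$ is connected because $d\ge2$. So we may take $\psi=0$ there, and by continuity also on $\partial K$. On $K$, the function $\psi$ has the continuous gradient $-g_\ell$, so it is strictly concave. As it vanishes on $\partial K$, it is positive on $K$. Thus $\psi$ is a $0$-potential.
\end{proof}

Exact training is aligned. So is any rule $g_\ell=\varphi(\ell)\nabla\ell$ that reweights gradients by a positive continuous function of the loss. Alignment demands more than a gradient structure of the kind studied in \cite{CR}. FedAvg on $\cQ$ is a gradient method, but on functions whose level sets differ from those of the losses.

\begin{remark}
In dimension one, every rule has $\eps^*=0$. Let $V(x)=-\sum_{i:\ell_i(x)<1}g_i(x)$, and take a component of the union of the intervals $\{\ell_i<1\}$. Then $V$ is positive near its left end and negative near its right end. As $x$ increases, agents enter while pulling right and leave while pulling left, so $V(x-)\le V(x)\le V(x+)$. Hence $V$ vanishes at the infimum of the points of the component where it is negative. The argument of Lemma~\ref{lem:ascent}(2) applies to the set $\{i:\ell_i(x)<1\}$ at this point. The obstruction therefore cannot appear in the scalar model of \cite{YNW}.
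\end{remark}

\begin{remark}
The threshold is a worst case over populations, and our construction approaches it with ill-conditioned losses. Collapse itself does not need them. By Case (I) and Lemma~\ref{lem:drive}(1), one matrix $H$ for which $q(H)$ is not a multiple of $I$ suffices, together with isotropic agents. In Example~\ref{ex:square}, four agents with condition number $16$ already collapse at level $0.1$.
\end{remark}

\subsection{Social Welfare Maximization}

Social welfare is $W(\Omega)=-\sum_ic_i(\Omega)$. By Eq.~\eqref{eq:cost}, the gain of a nonempty $\Omega$ over local training is
\[
G(\Omega):=W(\Omega)-W(\emptyset)=\sum_{i\in\Omega}\big(1-\ell_i(x_\Omega)\big)-1 .
\]
Let $F(x)=\sum_{i=1}^m(1-\ell_i(x))_+$ and $F^*=\max F\ge1$. A planner who chooses both the participants and the model can gain $G_N^*=NF^*-1$ in the $N$-replica, and no more. In a population that collapses totally, this is at least $N-1$, while for large $N$ the only equilibrium gains nothing. When the tolerance exceeds $\delta$, we have the following guarantees.

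\begin{theorem}\label{thm:welfare}
In each setting below, every population has a set of agents whose copies $\Omega_N$ satisfy the stated bound for all $N$, and form an $\eps$-equilibrium for every $\eps>\delta$ and all large $N$.
\begin{enumerate}
\item Exact training on $\cS$, with $\delta=0$: \ $G(\Omega_N)=G_N^*$.
\item A spectral rule on $\cQ$, or FedProx on $\cS$, with $\delta=\frac{\chi-1}{\chi+1}$: \ $G(\Omega_N)\ge G_N^*-2\delta mN$.
\item The game of \cite{YNW} with arbitrary means in $\R^d$, that is, $\ell_i=|x-\mu_i|$ and $g_i=x-\mu_i$, with $\delta=0$: \ $G(\Omega_N)\ge(G_N^*-1)/2$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each setting we choose $\delta$-potentials, let $x$ maximize $\Psi$, and take the set $\Omega(x)$. By Lemma~\ref{lem:ascent}, its model is $x$ and its copies form the required equilibria. Let $x^*$ maximize $F$.

In settings (1) and (2), Eq.~\eqref{eq:sandwich} holds, with $q_\pm=1$ in setting (1). Use the potentials in Eq.~\eqref{eq:psi}. They satisfy $2\psi_i(x)\le q_-(1+\delta-\ell_i(x))$ for $i\in\Omega(x)$, and $2\psi_i(x^*)\ge q_+(1-\delta-\ell_i(x^*))_+$ for all $i$. Therefore
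\[
\sum_{i\in\Omega(x)}\big(1+\delta-\ell_i(x)\big)\ge\frac{2\Psi(x)}{q_-}\ge\frac{2\Psi(x^*)}{q_-}\ge\sum_{i=1}^m\big(1-\delta-\ell_i(x^*)\big)_+\ge F^*-\delta m .
\]
Subtracting $\delta|\Omega(x)|\le\delta m$ and multiplying by $N$ gives both bounds.

In setting (3), $\psi_i=\frac12(1-\ell_i^2)_+$ is a $0$-potential, and $\frac12(1-\ell_i)_+\le\psi_i\le(1-\ell_i)_+$. Hence $F(x)\ge\Psi(x)\ge\Psi(x^*)\ge F^*/2$, and $G(\Omega_N)=NF(x)-1\ge(G_N^*-1)/2$.
\end{proof}

This addresses the robustness question in Remark~1 of \cite{YNW}. In large replicas, the agreement between equilibrium and optimal welfare needs no assumption on how the agents are placed, provided the server minimizes the losses by which they judge the model.

\section{Repeated Game}

\subsection{Problem Formulation}

The stage game of the $N$-replica is now played at stages $t=1,2,\dots$. Before stage $t$, the server broadcasts its last model $x^{t-1}$. The agents decide simultaneously, and the participant set $\Omega^t$ trains $x^t=x_{\Omega^t}$. Each agent knows only its own loss, the training rule and the broadcasts.

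\subsection{Myopic Strategy}

Under a rule that is not aligned, agents who simply compare costs may never settle. We let each agent test its potential instead. For an aligned rule, this is the natural test $\ell_i(x^{t-1})<1$. For a spectral rule on $\cQ$, by Eq.~\eqref{eq:psi}, it reads
\[
g_i(x^{t-1})\cdot(x^{t-1}-\mu_i)<\frac{2q_+q_-}{q_++q_-}.
\]

\begin{algorithm}[ht]
\caption{The myopic strategy with potentials}\label{alg:myopic}
the server takes any $x^0$ with $\Psi(x^0)>0$, such as one agent's local model\;
\For{$t=1,2,\dots$}{
the server broadcasts $x^{t-1}$\;
each agent $i$ opts in if and only if $\psi_i(x^{t-1})>0$\;
the participants $\Omega^t$ train $x^t=x_{\Omega^t}$\;
}
\end{algorithm}

\begin{theorem}\label{thm:myopic}
\begin{enumerate}
\item Suppose each agent has a $\delta$-potential, used by all of its copies. Then Algorithm~\ref{alg:myopic} becomes stationary after a finite number of stages that does not depend on $N$. For every $\eps>\delta$ and all large $N$, its final state is an $\eps$-equilibrium with at least $N$ participants.
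\item Suppose the population collapses totally at level $\eps$, and $N$ is large. Then no strategy ever reaches a nonempty $\eps$-equilibrium. If agents switch one at a time whenever this saves them more than $\eps$, then play from any nonempty state continues forever.
\end{enumerate}
\end{theorem}

\begin{proof}
(1) All copies of an agent act alike, so the sequence $x^t$ does not depend on $N$. By Lemma~\ref{lem:ascent}(1), $\Psi(x^t)$ increases strictly until $x^t=x^{t-1}$. In particular, it stays positive, so $\Omega^t\ne\emptyset$. There are finitely many participant sets, so the sequence becomes stationary. Lemma~\ref{lem:ascent}(2) then applies.

(2) The first claim is the definition of total collapse. A lone participant saves nothing by leaving, so the state stays nonempty. Hence some agent can always save more than $\eps$.
\end{proof}

\paragraph{Optimal tolerance.}
For spectral rules on $\cQ$ with $d\ge2$ and $\chi\le3$, Theorems~\ref{thm:exact} and~\ref{thm:myopic} show that Algorithm~\ref{alg:myopic} attains the best worst-case tolerance possible. A coordinator with full information could not improve on it.

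\paragraph{Privacy and decentralization.}
Each decision uses only the broadcast model and the agent's own data. Non-participants send nothing, and nobody has to schedule the moves.

\section{Conclusion}

This work shows that the training rule determines whether voluntary participation in FL is sure to have a stable outcome. From dimension two onward, the rules with this guarantee are exactly the aligned ones. On least-squares problems, distortion $\chi$ costs a tolerance of exactly $\min\{1/2,(\chi-1)/(\chi+1)\}$. Drift correction, usually justified by accuracy, therefore also restores stable and efficient participation.

Two quantities remain undetermined. For $\chi>3$, the tolerance needed to guarantee a \emph{large} federation is only located between $\max\{\frac12,\frac{\chi-3}{\chi+5}\}$ and $\frac{\chi-1}{\chi+1}$. For FedAvg on non-quadratic losses, our formula is only a lower bound. We have also kept the equal sample sizes and the stylized sampling error of \cite{YNW}, and relaxing them is a natural next step.

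\end{document}
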